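# On the Gap between MFC and SMFC

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study feasible sets defined by $k\ge 2$ complementarity constraints. The Mangasarian-Fromovitz Condition (MFC) says that all selections from $k$ segments of gradients are linearly independent. Its strong version (SMFC), under which Jongen, Rückmann and Shikhman prove local stability, asks that this independence survive a projection to dimension $k$. We show that the dimension which MFC guarantees is exactly $\max\{k,2k-3\}$. The obstruction is robust: if every segment is first shrunk about its midpoint by a factor $t\in(0,1]$, dimension at least $2k-16(\log_2k)^2/t$ can still be required. On the other hand, dimension $k$ suffices for $t\le\tan(\pi/2k)$, and this order of $t$ is optimal. Thus the worst-case dimension passes from $k$ to $(2-o(1))k$ at $t=1/k$, up to logarithmic factors. All examples have linear data.

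**Keywords**: Complementarity constraints, (Strong) Mangasarian-Fromovitz Condition, dimension reduction, C-stationarity, lower bounds.

## 1 Introduction

Let $k\le n$ and $F_1,F_2\in C^1(\mathbb R^n,\mathbb R^k)$. A mathematical program with complementarity constraints (MPCC) minimizes a function $f\in C^1(\mathbb R^n,\mathbb R)$ over

$$M[F_1,F_2]=\{x\in\mathbb R^n\mid \min\{F_{1,i}(x),F_{2,i}(x)\}=0,\ i=1,\dots,k\}.$$

Fix a feasible point $\bar x$. If $F_{1,i}(\bar x)=F_{2,i}(\bar x)=0$, put

$$l_i:=\tfrac12\big(\nabla F_{1,i}(\bar x)+\nabla F_{2,i}(\bar x)\big),\qquad m_i:=\tfrac12\big(\nabla F_{1,i}(\bar x)-\nabla F_{2,i}(\bar x)\big).$$

Otherwise, let $l_i$ be the gradient of the one active function and $m_i:=0$. For $0<t\le1$ define

$$C_i^t:=\{l_i+\delta m_i\mid |\delta|\le t\}.$$

So $C_i^1$ is the convex hull of the active gradients of the $i$-th constraint, and $C_i^t$ is a shrunken copy of it.

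**Definition 1.1 (Admissible subspaces)** A linear subspace $E\subset\mathbb R^n$ is *$t$-admissible* if every $k$-tuple in $P_E(C_1^t)\times\dots\times P_E(C_k^t)$ is linearly independent. Here $P_E$ is the orthogonal projection onto $E$.

Jongen, Rückmann and Shikhman [1] introduced two conditions which can be expressed in these terms. MFC says that $\mathbb R^n$ is 1-admissible. SMFC says that some $k$-dimensional subspace is 1-admissible.

Under SMFC they apply Clarke's Implicit Function Theorem and obtain local stability of the feasible set. To pass from MFC to SMFC, they remove one dimension at a time [1, Lemma 3.1]. They leave the range $k<n<2k$, $k>2$ open. The equivalence of the two conditions is also conjectured in [2].

Our aim is to measure how far this reduction can be carried, and how much MFC must be strengthened to complete it.

**Definition 1.2 (Reduction dimension)** $N(k,t)$ is the least integer with the following property: for all $n$, all $F_1,F_2$ and every feasible point at which MFC holds, there is a $t$-admissible subspace of dimension at most $N(k,t)$.

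Under MFC the span of the active gradients is $t$-admissible. Hence $k\le N(k,t)\le 2k$.

The parameter $t$ measures a reserve in MFC. After rescaling the $m_i$, the equality $N(k,t)=k$ says that SMFC holds whenever MFC survives stretching all segments by the factor $1/t$.

We prove the following for $k\ge2$ and $0<t\le1$:

$$N(k,1)=\max\{k,\,2k-3\},\tag{1}$$

$$N(k,t)\ge 2k-\frac{16(\log_2k)^2}{t},\tag{2}$$

$$N(k,t)>k\quad\text{if } k\ge8 \text{ and } t\ge\frac{4.4}{k-3},\tag{3}$$

$$N(k,t)=k\quad\text{if } t\le\tan\frac{\pi}{2k}.\tag{4}$$

By (1), for $k\ge4$ the reduction may stop after only three of the $k$ steps from dimension $2k$ to dimension $k$. By (3) and (4), the reserve which guarantees SMFC is of exact order $k$. Our main result is (2). It shows that with a reserve of $o(k/\log^2k)$, only $o(k)$ of these steps can be guaranteed.

These are limits on the route to stability through SMFC. We do not claim that the examples are unstable.

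The existence of a common $k$-dimensional subspace for general convex compact families of surjective matrices was studied by Izmailov [3]. In our setting each row varies independently on a segment, and we know of no earlier bounds of the types (1)–(3).

Estimate (4) is included to show that (2) and (3) are close to optimal in $t$. Its proof uses familiar tools, namely Doyle's diagonal scaling [4] and a Gaussian union bound. For square matrices, related comparisons with a loss linear in $k$ are due to Megretski [5], Rump [6] and Zhang [7].

In [1] it is assumed throughout that the active gradients of each single constraint are linearly independent (Assumption A1). All our examples satisfy A1, and the upper bounds do not need it.

Section 2 translates the problem into the space of multipliers and presents the basic examples. Section 3 contains the lower bounds (Theorems 3.1 and 3.2), and Section 4 the upper bounds (Theorems 4.1 and 4.2).

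We write a vector of $\mathbb R^{2k}$ as a list of $k$ *pairs* $(v_i,u_i)$. For $t>0$ we put

$$K_t:=\{(v,u)\in\mathbb R^{2k}\mid |u_i|\le t|v_i|\text{ for all } i\}.$$

This closed set is invariant under multiplication by arbitrary real numbers. Its interior is given by the corresponding strict inequalities.

## 2 Reformulations and examples

Define $\Phi:\mathbb R^{2k}\to\mathbb R^n$ by $\Phi(v,u)=\sum_i(v_il_i+u_im_i)$. We call a subspace $W\subset\mathbb R^{2k}$ *$t$-free* if $W\cap K_t=\{0\}$. In the coordinates $v_i\pm u_i$, being 1-free is the sign non-reversal property known from P-matrices [8].

**Lemma 2.1 (Admissibility via multipliers)** *A subspace $E$ is $t$-admissible if and only if $\Phi^{-1}(E^\perp)$ is $t$-free. In particular, MFC holds if and only if $\ker\Phi$ is 1-free. Under MFC, the least dimension of a $t$-admissible subspace equals the least codimension of a $t$-free subspace containing $\ker\Phi$.*

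**Proof.** The nonzero elements of $K_t$ are those with $v\neq0$ and $u_i=\delta_iv_i$, $|\delta_i|\le t$. For them,

$$P_E\Phi(v,u)=\sum_iv_iP_E(l_i+\delta_im_i).$$

This gives the first two assertions.

The subspace $\Phi^{-1}(E^\perp)$ contains $\ker\Phi$ and has codimension at most $\dim E$. Conversely, given $W'\supset\ker\Phi$, let $E$ be the orthogonal complement of $\Phi(W')$ within the range of $\Phi$. Then $\Phi^{-1}(E^\perp)=W'$ and $\dim E=\operatorname{codim}W'$. □

The case in which no dimension can be removed has a direct meaning in optimization. Recall that $\bar x$ is *C-stationary* for $f$ if

$$-\nabla f(\bar x)=\sum_i\big(\lambda_{1,i}\nabla F_{1,i}(\bar x)+\lambda_{2,i}\nabla F_{2,i}(\bar x)\big),$$

where inactive functions have zero multipliers and $\lambda_{1,i}\lambda_{2,i}\ge0$.

**Proposition 2.1 (Irreducibility and C-stationarity)** *Let MFC hold at $\bar x$. Then $\mathbb R^n$ is the only 1-admissible subspace if and only if $\bar x$ is C-stationary for every objective function.*

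**Proof.** With $v_i=\lambda_{1,i}+\lambda_{2,i}$ and $u_i=\lambda_{1,i}-\lambda_{2,i}$, C-stationarity reads $-\nabla f(\bar x)\in\Phi(K_1)$.

If $\Phi(K_1)=\mathbb R^n$ and $E^\perp\neq\{0\}$, then $\Phi^{-1}(E^\perp)$ is not 1-free. If some $z$ lies outside $\Phi(K_1)$, then $\Phi^{-1}(\mathbb Rz)\cap K_1=\ker\Phi\cap K_1=\{0\}$. Hence the hyperplane $z^\perp$ is 1-admissible. □

We shall construct examples by prescribing $\ker\Phi$, up to scaling.

**Definition 2.1 (Model)** A subspace $W\subset\mathbb R^{2k}$ is a *model* if it is $\theta$-free for every $\theta\in(0,1)$ and contains no vector with exactly one nonzero pair.

**Lemma 2.2 (From models to MPCC)** *Let $0<h<t\le1$. Let $W\subset\mathbb R^{2k}$ be a model, and let $Z$ be a linear subspace with*

$$Z\cap W=\{0\},\qquad Z\subset W+K_h.$$

*Then there are linear $F_1,F_2$ on $\mathbb R^n$, $n=2k-\dim W$, satisfying A1 and MFC at $0$, for which every $t$-admissible subspace has dimension at least $\dim Z$. If $W+K_h=\mathbb R^{2k}$, then no proper subspace is $t$-admissible.*

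**Proof.** Put $\theta=h/t<1$ and $S(v,u)=(v,u/\theta)$. Then $S(K_\theta)=K_1$ and $S(K_h)=K_t$. Choose a linear surjection $\Phi:\mathbb R^{2k}\to\mathbb R^n$ with kernel $S(W)$. Its columns $l_i,m_i$ define

$$F_{1,i}(x)=(l_i+m_i)^Tx,\qquad F_{2,i}(x)=(l_i-m_i)^Tx.$$

The two properties of a model give MFC and A1.

Let $E$ be $t$-admissible. Then $W':=S^{-1}\Phi^{-1}(E^\perp)$ is $h$-free, contains $W$, and has codimension $\dim E$. If $z\in Z\cap W'$, there is $w\in W$ with $z+w\in K_h\cap W'=\{0\}$. Thus $z\in Z\cap W=\{0\}$, and so $\dim E\ge\dim Z$.

For the last assertion, let $Z$ be a complement of $W$. □

**Example 2.1 (Dimension $2k-3$: no reduction is possible)**

Let $p\ge1$ and $k=p+2$, and index the pairs by $0,1,\dots,p,\infty$. Let $W_p$ be the three-dimensional space with parameters $a,s,c$ given by

$$(v_0,u_0)=(c,a),\qquad (v_\infty,u_\infty)=(pa,s),$$

$$(v_i,u_i)=\big(s-(2i-1-p)a,\ c\big),\quad i=1,\dots,p.$$

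We claim that $W_p$ is a model and that

$$W_p+K_h=\mathbb R^{2k}\quad\text{for some } h<1.\tag{5}$$

Consider an element of $W_p\cap K_\theta$ with $\theta<1$. Since $|s|\le p|a|$, some $i\in\{1,\dots,p\}$ has $|v_i|\le|a|$. Hence $|a|\le\theta|c|\le\theta^2|a|$, which gives $a=c=s=0$. Moreover, any $k-1$ of the pairs determine $a,s,c$. So $W_p$ is a model.

To prove (5), take $j\in\{0,\dots,p\}$ and $\varepsilon=\pm1$. Let $w_{j,\varepsilon}\in W_p$ have the parameters $(a,s,c)=(1,2j-p,\varepsilon)$. At this point $v_i=2(j-i)+1$ for $1\le i\le p$. Exactly three pairs satisfy $|u|=|v|\neq0$, and all others satisfy $|u|<|v|$. Near $w_{j,\varepsilon}$, the set $\operatorname{int}K_1$ is therefore described by the positivity of three linear forms which vanish at $w_{j,\varepsilon}$:

$$\alpha=\varepsilon v_0-u_0,\qquad
\beta=\begin{cases}v_j-\varepsilon u_j,&j>0,\\ v_\infty+u_\infty,&j=0,\end{cases}\qquad
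\gamma=\begin{cases}-v_{j+1}-\varepsilon u_{j+1},&j<p,\\ v_\infty-u_\infty,&j=p.\end{cases}$$

Put $\varphi_{j,\varepsilon}=2\alpha+\beta+\gamma$ for $0<j<p$, and $\varphi_{j,\varepsilon}=\alpha+\beta+\gamma$ for $j\in\{0,p\}$. Substitution shows that all $\varphi_{j,\varepsilon}$ vanish on $W_p$.

Their common kernel is exactly $W_p$. Indeed, after subtracting an element of $W_p$, a vector in this kernel has $v_0=u_0=u_\infty=0$. Using both signs $\varepsilon$, we obtain:

- from $j=0$, that $v_\infty=v_1$ and $u_1=0$;
- from $0<j<p$, that $v_{j+1}=v_j$ and $u_{j+1}=-u_j$;
- from $j=p$, that $v_\infty=-v_p$.

So the vector is zero.

Now let $z\notin W_p$. We show that $z\in W_p+\operatorname{int}K_1$. Replacing $z$ by $-z$ if necessary, we have $\varphi:=\varphi_{j,\varepsilon}(z)>0$ for some $j,\varepsilon$. The forms $\alpha,\beta$ are independent on $W_p$, because $\alpha=\varepsilon c-a$ there, while $\beta$ involves $s$. After adding an element of $W_p$ to $z$, we may thus assume $\alpha(z)=\beta(z)=\varphi/4$. Then $\gamma(z)\ge\varphi/4$. Consequently $w_{j,\varepsilon}+\lambda z\in\operatorname{int}K_1$ for small $\lambda>0$, as required.

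The increasing open cones $W_p+\operatorname{int}K_h$, $h<1$, therefore cover the unit sphere of $W_p^\perp$. By compactness one of them suffices, and (5) follows. □

**Example 2.2 (5D: an explicit value of $h$)**

For $p=2$, relation (5) holds with $h=2^{-1/3}$.

Let $z=(v,u)\in\mathbb R^8$. Modulo $W_2$ we may assume $v_0=u_0=u_\infty=0$. Given $\delta\in[-h,h]^4$, consider the vectors $w+\lambda z$, $w\in W_2$, in whose $i$-th pair the second entry is $\delta_i$ times the first, for all $i$. This is a linear system in $(a,s,c,\lambda)$ with determinant

$$D(\delta)=\det\begin{pmatrix}1&0&-\delta_0&0\\ -\delta_1&-\delta_1&1&u_1-\delta_1v_1\\ \delta_2&-\delta_2&1&u_2-\delta_2v_2\\ -2\delta_\infty&1&0&-\delta_\infty v_\infty\end{pmatrix}.$$

Expansion along the last column gives

$$\begin{aligned}-D(\delta)={}&\big(1+\delta_0\delta_2(1-2\delta_\infty)\big)(u_1-\delta_1v_1)+\big({-1}+\delta_0\delta_1(1+2\delta_\infty)\big)(u_2-\delta_2v_2)\\&-(\delta_1-\delta_2+2\delta_0\delta_1\delta_2)\,\delta_\infty v_\infty .\end{aligned}$$

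Take $(\delta_0,\delta_1,\delta_2,\delta_\infty)=h(\varepsilon,\varepsilon\sigma,\varepsilon\sigma,\sigma)$ with $\varepsilon,\sigma=\pm1$. Since $2h^3=1$,

$$-D(\delta)=\sigma h^2(u_1+u_2)-\varepsilon h^3(v_1+v_2)-\varepsilon\sigma h\,v_\infty .$$

These four values sum to zero, so $D$ vanishes somewhere in $[-h,h]^4$. A nontrivial solution of the system at that point has $\lambda\ne0$, because $W_2$ is $h$-free. Hence $z\in W_2+K_h$.

Since $2^{-1/3}<4/5$, Lemma 2.2 applies with $h=4/5$ and $t=1$. Using $\min\{A+B,A-B\}=A-|B|$, one choice of $\Phi$ gives the constraints

$$5x_1=4|x_4|,\qquad 5x_2=4|x_5|,\qquad 5x_3=4|x_1+x_2|,\qquad -5(x_4+x_5)=4|x_1-x_2+2x_3|.$$

At the origin they satisfy MFC, but not SMFC. □

## 3 Obstruction part

The examples above work only for $t$ near 1. To reach small $t$, we replace one long segment by many short ones acting in series.

For $0<h<1$ put $\rho(h):=(1+h)/(1-h)$, so that $\rho(h)\ge e^{2h}$. For real $y,y'$ we have

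$$|y-y'|\le h|y+y'|\iff y'=\gamma y\ \text{ for some }\gamma\in[\rho(h)^{-1},\rho(h)].\tag{6}$$

A *chain of length $r$* joining two linear forms $g,g'$ is the list of pairs

$$(y_{\nu-1}+y_\nu,\ y_{\nu-1}-y_\nu),\qquad \nu=1,\dots,r.$$

Here $y_0=g$, $y_r=g'$, and $y_1,\dots,y_{r-1}$ are new free parameters. By (6), if all pairs of a chain satisfy $|u|\le\theta|v|$ with $\theta<1$, then $y_0,\dots,y_r$ are all zero, all positive or all negative.

**Lemma 3.1 (Subdivision)** *Let $h,H\in(0,1)$, and let $W\subset\mathbb R^{2k}$ be a model with $W+K_H=\mathbb R^{2k}$. Let $r_1,\dots,r_k$ be positive integers with $\rho(h)^{r_i}\ge\rho(H)$, and put $\hat k=\sum_ir_i$. Replace the $i$-th pair of $W$ by a chain of length $r_i$ joining $v_i+u_i$ and $v_i-u_i$. Then the resulting subspace $\hat W\subset\mathbb R^{2\hat k}$ is a model, and*

$$\hat k-\dim\hat W=k-\dim W,\qquad \hat W+K_h=\mathbb R^{2\hat k}.$$

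**Proof.** The space $\hat W$ is parametrized injectively by $w\in W$ and $\hat k-k$ new parameters. This gives its dimension.

Suppose that an element of $\hat W$ lies in $K_\theta$ with $\theta<1$. Then each pair of the underlying $w$ is zero or satisfies $|u_i|<|v_i|$. Hence $w\in K_{\theta'}$ for some $\theta'<1$. So $w=0$, and all chains vanish.

Suppose that an element of $\hat W$ has at most one nonzero pair. Then so does $w$, whence $w=0$. Each new parameter is determined by either of two adjacent pairs, so it vanishes as well. Thus $\hat W$ is a model.

Let $z\in\mathbb R^{2\hat k}$ and $\rho=\rho(h)$. Consider one chain, of length $r$, and write the corresponding pairs of $z$ as $(\alpha_\nu+\beta_\nu,\alpha_\nu-\beta_\nu)$. By (6), the sum of the chain and these pairs satisfies the inequalities of $K_h$ if

$$y_\nu+\beta_\nu=\gamma(y_{\nu-1}+\alpha_\nu),\qquad\nu=1,\dots,r,$$

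for some $\gamma\in[\rho^{-1},\rho]$. Eliminating the new parameters leaves one equation

$$y_r=\gamma^ry_0+P(\gamma),\tag{7}$$

where $P$ is a polynomial depending on $z$.

For $\gamma=\rho$ and $\gamma=\rho^{-1}$, equation (7) describes two nonparallel lines. Let $(y_0^*,y_r^*)$ be their common point. By the intermediate value theorem, (7) has a solution $\gamma\in[\rho^{-1},\rho]$ whenever

$$y_r-y_r^*=\Gamma(y_0-y_0^*)\quad\text{for some }\Gamma\in[\rho^{-r},\rho^r].\tag{8}$$

Define $z^*\in\mathbb R^{2k}$ by letting $(v_i+u_i,v_i-u_i)$ be the point $(y_0^*,y_r^*)$ of the $i$-th chain. There is $w\in W$ with $w-z^*\in K_H$. By (6) and $\rho^{r_i}\ge\rho(H)$, this $w$ satisfies (8) in every chain. Hence $z\in\hat W+K_h$. □

**Theorem 3.1 (Irreducible constraints)** *In each of the following cases there are linear $F_1,F_2:\mathbb R^n\to\mathbb R^k$, satisfying A1 and MFC at $0$, for which no proper subspace of $\mathbb R^n$ is $t$-admissible:*

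*(a) $k<n\le2k-3$ and $t=1$;*

*(b) $k\ge8$, $n=k+1$ and $4.4/(k-3)\le t\le1$.*

**Proof.** (a) Put $p=n-k+1$, so that $p+2\le k$. Apply Lemma 3.1 to $W_p$, with $h=H$ from (5) and any positive lengths summing to $k$. We obtain a model with $k-\dim\hat W=p-1$, that is, $2k-\dim\hat W=n$. Lemma 2.2 completes the proof.

(b) Put $H=2^{-1/3}$ and $h=4.36/(k-3)<t$. Choose four lengths $r_i\ge\lfloor k/4\rfloor\ge(k-3)/4$ with sum $k$. Then

$$\rho(h)^{r_i}\ge e^{2.18}>8.8>\rho(H).$$

By Example 2.2, Lemma 3.1 applies to $W_2$. It gives a model of dimension $k-1$ with $\hat W+K_h=\mathbb R^{2k}$. Apply Lemma 2.2. □

Part (b) proves (3). However, subdivision leaves $n-k$ unchanged, and it spends at least of the order of $1/t$ constraints on each excess dimension.

To prove (2), we let almost all constraints share a small number of chains. These chains force a parameter to lie near one of $p$ integers, by controlling its binary digits. Each integer is then excluded by a single further pair. Shrinking does not help such a pair, because a pair with $u=0$ satisfies $|u|\le h|v|$ for every $h$.

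**Theorem 3.2 (Main lower bound)** *For all $k\ge2$ and $0<t\le1$,*

$$N(k,t)\ge2k-\frac{16(\log_2k)^2}{t}.$$

*Whenever the right-hand side exceeds $k$, the bound is realized by linear data satisfying A1.*

**Proof.** Put $L=\log_2k$. Since $N(k,t)\ge k$, we may assume $16L^2/t<k$. Then $t>1/k$. Also $L>10$, because $2^{L/2}\le4L$ on $[1,10]$.

*Step 1: constants.* Set

$$h=\frac t2,\qquad \eta=\frac{h^2}{4k^2},\qquad q=\lceil L\rceil,\qquad r=\Big\lceil\frac{\ln(1+1/\eta)}{t}\Big\rceil,\qquad p=k-1-2qr.$$

We have $1+1/\eta\le17k^4$. Hence $r\le(3.84+2.78L)/t\le3.2L/t$. Also $q\le1.1L$. It follows that

$$2p=2k-2-4qr\ge2k-16L^2/t>k.\tag{9}$$

In particular, $1\le p\le k\le2^q$. Define the nonnegative integers

$$\omega_j=\min\{2^j,p\}-\min\{2^{j-1},p\},\qquad j=1,\dots,q.$$

By induction on $j$, the subset sums of $\omega_1,\dots,\omega_j$ are exactly $0,1,\dots,\min\{2^j,p\}-1$. So the subset sums of all $q$ numbers are exactly $0,1,\dots,p-1$.

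*Step 2: the subspace $W$.* Take parameters $a,c,\xi_1,\dots,\xi_q$ and write $s=\sum_j\omega_j\xi_j$. The subspace $W\subset\mathbb R^{2k}$ is given by the following $1+p+2qr=k$ pairs.

- **(P1)** The pair $(c,\ p\eta a)$.
- **(P2)** The pairs $(s-\tau a,\ c)$ for $\tau=0,\dots,p-1$.
- **(P3)** For each $j$, a chain of length $r$ joining $\xi_j+\eta a$ and $(1+\eta)a-\xi_j$.
- **(P4)** For each $j$, a chain of length $r$ joining $\xi_j-\eta a$ and $\xi_j-(1-\eta)a$.

*Step 3: $W$ is a model.* Let $w\in W\cap K_\theta$ with $\theta<1$.

If $a=0$, then the chain (P3) joins $\xi_j$ and $-\xi_j$, so $\xi_j=0$. Then all chains vanish, and (P2) gives $c=0$. Thus $w=0$.

If $a\neq0$, scale $w$ so that $a=1$. The ends of (P3) have positive sum, so both are positive, that is, $-\eta<\xi_j<1+\eta$. The ends of (P4) are distinct, so they have the same strict sign, that is, $\xi_j<\eta$ or $\xi_j>1-\eta$. Hence $|\xi_j-b_j|<\eta$ for some $b_j\in\{0,1\}$. For $\tau=\sum_j\omega_jb_j$, the pairs (P1) and (P2) now give

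$$p\eta\le|c|\le|s-\tau|\le(p-1)\eta,$$

a contradiction. So $W$ is $\theta$-free.

Suppose next that $w\in W$ has at most one nonzero pair. For each $j$, one of the chains (P3), (P4) vanishes entirely, which forces $a=\xi_j=0$. The parameter $c$ and each interior chain parameter can be read off from two different pairs, so they vanish too. Hence $w=0$.

*Step 4: the subspace $Z$.* Let $Z$ consist of all vectors of $\mathbb R^{2k}$ that vanish outside the positions (P2). Then $\dim Z=2p$. The pairs (P1), (P3), (P4) determine all parameters of $W$, so $Z\cap W=\{0\}$.

We show that $Z\subset W+K_h$. Let $z\in Z$ have the pairs $(\alpha_\tau,\beta_\tau)$, $\tau=0,\dots,p-1$. If all $\beta_\tau$ vanish, then $z\in K_h$. Otherwise, scale $z$ and choose an index $\sigma$ such that

$$|\beta_\sigma|=\max_\tau|\beta_\tau|=1.$$

Choose $a\in(0,4p/h]$ with

$$|(\sigma-\tau)a+\alpha_\tau|\ge2/h\quad\text{for all }\tau\ne\sigma.\tag{10}$$

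This is possible because each of these $p-1$ conditions excludes an interval of length at most $4/h$.

Write $\sigma=\sum_j\omega_jb_j$ with $b_j\in\{0,1\}$, and put

$$\xi_j=b_ja,\qquad c=-\beta_\sigma .$$

Then $s=\sigma a$. The two ends of every chain have the same strict sign, and their absolute values are $\eta a$ and $(1\pm\eta)a$. Fill in each chain as a geometric progression. This defines $w\in W$.

We check that $w+z\in K_h$.

- In each chain, the ratio of the larger to the smaller end, in absolute value, is at most $1+1/\eta\le e^{rt}\le\rho(h)^r$. So (6) applies to each of its pairs.
- For (P1), we have $p\eta a\le4p^2\eta/h\le h=h|c|$.
- For (P2) with $\tau=\sigma$, the pair of $w+z$ is $(\alpha_\sigma,0)$.
- For (P2) with $\tau\ne\sigma$, the pair is $\big((\sigma-\tau)a+\alpha_\tau,\ \beta_\tau-\beta_\sigma\big)$. The required inequality follows from (10) and $|\beta_\tau-\beta_\sigma|\le2$.

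Thus $Z\subset W+K_h$. Since $h<t$, Lemma 2.2 yields linear data for which every $t$-admissible subspace has dimension at least $2p$. The theorem follows from (9). □

## 4 Reduction part

We first show that the dimension $2k-3$ in Theorem 3.1 cannot be increased.

**Lemma 4.1** *Every 1-free subspace $W\subset\mathbb R^{2k}$ with $\dim W\le2$ lies in a 1-free subspace of dimension $k$.*

**Proof.** Say that the index $i$ *detects* a vector if $|u_i|>|v_i|$. A subspace is 1-free exactly when each of its nonzero vectors is detected by some index.

Let $J$ be an inclusion-minimal set of indices which together detect all nonzero vectors of $W$, and put $p=|J|$. The projection onto the pairs in $J$ is injective on $W$. Denote its image by $W_J$.

It suffices to embed $W_J$ in a 1-free subspace $U\subset\mathbb R^{2p}$ of dimension $p$. Indeed, $W$ is the graph of a linear map on $W_J$. Extend this map linearly to $U$, and add the $u_i$-axes, $i\notin J$, to its graph. The result has dimension $k$ and contains $W$. A nonzero vector in it either has a nonzero component in $U$, or has $v=0$. In both cases it is detected.

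If $\dim W\le1$, then $p=\dim W$, and we take $U=W_J$.

Let $\dim W=2$. Then $p\ge2$, since each $u_i$ has a nontrivial zero on $W$. The projective line of $W$ is a circle, and $i\in J$ detects an open arc $I_i$ of it, namely the set where $u_i^2-v_i^2>0$. By minimality, $I_i$ contains a point $Q_i$ which lies in no other of these arcs. Number the points $Q_1,\dots,Q_p$ in cyclic order.

The interval between $Q_i$ and $Q_{i+1}$ meets only $I_i$ and $I_{i+1}$. By connectedness it contains a point $R_i\in I_i\cap I_{i+1}$. The closed interval from $R_{i-1}$ through $Q_i$ to $R_i$ then lies in $I_i$.

In polar coordinates $(\|w\|,\psi)$ on $W$, represent the points $R_i$ by angles $\psi_0<\dots<\psi_p=\psi_0+\pi$. The linear forms $y_i=\|w\|\sin(\psi-\psi_i)$ satisfy $y_p=-y_0$. Any two consecutive ones are coordinates on $W$. So on $W$ we have

$$(v_i,u_i)=T_i(y_{i-1},y_i)$$

with a linear map $T_i:\mathbb R^2\to\mathbb R^2$. The interval from $R_{i-1}$ to $R_i$ is given by $y_{i-1}y_i\le0$. Therefore $T_i$ sends every nonzero $(y,y')$ with $yy'\le0$ to a pair with $|u|>|v|$.

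Now let the $y_i$ vary independently, and put

$$U:=\big\{(T_i(y_{i-1},y_i))_{i=1,\dots,p}\ \big|\ y\in\mathbb R^{p+1},\ y_p=-y_0\big\}\supset W_J.$$

If $y\neq0$ and $y_p=-y_0$, then some $(y_{i-1},y_i)$ is nonzero with $y_{i-1}y_i\le0$. Otherwise all entries of $y$ would have the same strict sign. So the image of $y$ is detected. Hence $U$ is 1-free and has dimension $p$. □

**Theorem 4.1 (Exact reduction dimension)** *If MFC holds at $\bar x$ and the active gradients span a space of dimension at least $2k-2$, then SMFC holds at $\bar x$. Moreover, $N(k,1)=\max\{k,2k-3\}$.*

**Proof.** The active gradients span the range of $\Phi$. If its dimension is at least $2k-2$, then $\dim\ker\Phi\le2$, and Lemmas 4.1 and 2.1 give SMFC. Otherwise the range of $\Phi$ is a 1-admissible subspace of dimension at most $2k-3$.

The matching lower bound is trivial for $k\le3$. For $k\ge4$ it is Theorem 3.1(a). □

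**Corollary 4.1** *For given $k\le n$, MFC implies SMFC for all data if and only if $k\le3$ or $n=k$.*

**Proof.** For $n=k$ the conditions coincide, and for $k\le3$ Theorem 4.1 applies. For $4\le k<n$, take the example of Theorem 3.1(a) in $\mathbb R^{k+1}$ and add $n-k-1$ variables on which nothing depends. This does not change $\ker\Phi$. By Lemma 2.1, MFC still holds and SMFC still fails. □

In particular, the case $n\ge2k$ of Theorem 3.3 in the preprint [1] needs a rank hypothesis when $k\ge4$, such as the one in Theorem 4.1. For dependent gradients, the argument given there passes to a dimension below $2k$, where only $k=2$ is treated.

It remains to show that a reserve of order $k$ does suffice.

**Theorem 4.2 (SMFC after shrinking)** *If $k\ge2$ and $0<t\le\tan(\pi/2k)$, then $N(k,t)=k$.*

**Proof.** Let MFC hold and put $W=\ker\Phi$. We claim that there are $d_1,\dots,d_k>0$ such that

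$$Q(v,u)=\sum_id_i(u_i^2-t^2v_i^2)$$

is positive definite on $W$. In proving this we may assume $W\ne\{0\}$. By compactness of its unit sphere, $W$ is $\theta$-free for some $\theta>1$.

Let $w=(v,u)$ range over the centered, possibly degenerate, Gaussian vectors in $W$ with $\mathbb E\|w\|^2=1$. The vectors

$$\big(\mathbb Eu_i^2-t^2\,\mathbb Ev_i^2\big)_{i=1,\dots,k}$$

depend linearly on the covariance matrix, so they form a compact convex set. If this set misses the nonpositive orthant, strict separation gives $d\ge0$ having positive inner product with all its points. By compactness we can perturb $d$ to make all $d_i>0$. Covariances of rank one then give the claim.

Otherwise, some such $w$ satisfies $\mathbb Eu_i^2\le t^2\,\mathbb Ev_i^2$ for all $i$. Put $\tau=t/\theta<1$. The event $|u_i|>\theta|v_i|$ means that $\theta v_i+u_i$ and $\theta v_i-u_i$ have strictly opposite signs. It has probability zero if one of them vanishes almost surely. If neither does, their correlation is at least

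$$\frac{\theta^2\,\mathbb Ev_i^2-\mathbb Eu_i^2}{\theta^2\,\mathbb Ev_i^2+\mathbb Eu_i^2}\ \ge\ \frac{1-\tau^2}{1+\tau^2}=\cos(2\arctan\tau).$$

By rotational invariance in the plane, two centered jointly Gaussian variables with correlation $\cos\psi$, $\psi\in[0,\pi]$, have opposite signs with probability $\psi/\pi$ (Sheppard's formula). So each of the $k$ events has probability at most $(2/\pi)\arctan\tau<1/k$. With positive probability, therefore, $w\in K_\theta$. Since $w\neq0$ almost surely, this contradicts the choice of $\theta$. The claim is proved.

The form $Q$ has signature $(k,k)$. By Sylvester's law of inertia, the $Q$-orthogonal complement of $W$ contains a subspace of dimension $k-\dim W$ on which $Q$ is positive definite. Its sum with $W$ is a $k$-dimensional subspace on which $Q$ is positive definite. This sum is $t$-free, because $Q\le0$ on $K_t$. Lemma 2.1 completes the proof. □

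For $k=2$, Theorem 4.2 allows $t=1$ and recovers the equivalence proved in [1]. For large $k$, Theorems 3.2 and 4.2 combine as follows.

**Corollary 4.2 (Threshold)** *Let $t_k\in(0,1]$ for $k\ge2$. If $kt_k\le\pi/2$, then $N(k,t_k)=k$. If $kt_k/(\log k)^2\to\infty$, then $N(k,t_k)/k\to2$.* □

We do not know whether the factor $(\log k)^2$ is necessary, nor how $N(k,t)$ grows between these two regimes.
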